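# THE DETERMINISTIC NEWTON-ORACLE COMPLEXITY OF THE $P_*(\kappa)$-MATRIX LINEAR COMPLEMENTARITY PROBLEM FROM A CENTRAL START

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many Newton systems must be solved to reduce the gap of a $P_*(\kappa)$-matrix linear complementarity problem (LCP) by a factor $\varepsilon\le 1/8$, starting on the central path. The classical short-step algorithm, with one full Newton step per iteration, needs only $O(\sqrt{(\kappa+1)n}\,\log(1/\varepsilon))$ iterations. Conversely, for large $n$, every deterministic algorithm that accesses the matrix only through Newton systems must solve $\Omega(\min\{n,\sqrt{(\kappa+1)n}\,\log(1/\varepsilon)\})$ of them in the worst case. The scalings and right-hand sides may be arbitrary, so correctors of any order are covered. Since $n$ solves determine the matrix, the bounds match in $n$, $\kappa$ and $\varepsilon$ simultaneously.

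*Key words:* linear complementarity problem, $P_*(\kappa)$-matrix, Newton step, high-order corrector, oracle complexity

## 1. Introduction

Given $M\in\Re^{n\times n}$ and $q\in\Re^n$, the LCP asks for $x,s\in\Re^n$ with
$$s=Mx+q,\qquad x^Ts=0,\qquad (x,s)\ge0. \tag{1}$$
Throughout, $M$ is a $P_*(\kappa)$-matrix [9], where $\kappa\ge0$. This means that for every $u$ and $v=Mu$,
$$(1+4\kappa)\sum_{u_iv_i>0}u_iv_i+\sum_{u_iv_i<0}u_iv_i\ge0 .$$
The case $\kappa=0$ is the monotone LCP, and the union of these classes is the class of sufficient matrices [16].

Kojima, Mizuno and Yoshise [10] solved the monotone LCP in $O(\sqrt nL)$ iterations, where $L$ is the input size. The bound $O((\kappa+1)\sqrt nL)$ for $P_*(\kappa)$-matrices goes back to [9]. Jansen et al. [7] used high-order correctors to accelerate Dikin-type affine scaling. Wang, Huang and Zhou [17] combined such correctors with inexact scalings and stated the asymptotic bound $O((\kappa+1)\sqrt nL)$. The linear dependence on $\kappa$ was first improved by Ma, Végh and Vladu [12], who reduce the gap by a constant factor in $O(\min\{(\kappa+1)\sqrt n,\ n^{9/8}\sqrt{\kappa+1}\})$ Newton steps. The lower bounds in [1, 5, 15] concern linear programming and particular families of interior-point methods.

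All these algorithms are built from systems of the form
$$d_s=Md_x,\qquad \tilde sd_x+\tilde xd_s=h,\qquad (\tilde x,\tilde s>0). \tag{2}$$
They differ in the choice of $\tilde x,\tilde s,h$ and in how the solutions are combined. In this paper we determine what the best deterministic choices can achieve. From a central starting point, the worst-case number of systems (2) needed to reduce the gap by a factor $\varepsilon\le1/8$ is, for large $n$,
$$\Theta\big(\min\{n,\ \sqrt{(\kappa+1)n}\,\log(1/\varepsilon)\}\big).$$
The upper bound (Theorem 1) improves that of [12] by the factor $\min\{\sqrt{\kappa+1},n^{5/8}\}$. Its proof uses the inexact scalings of [17] as a tool of analysis: correctors are written as averages of inexactly scaled affine scaling directions.

The lower bound (Theorem 2) allows unlimited computation between solves and imposes no neighborhood of the central path. It does not cover randomized algorithms, or algorithms with other access to $M$, such as reading its entries or solving transposed systems. Constants are not optimized.

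## 2. A Full-Step Algorithm

Products, quotients and powers of vectors are componentwise. We write $e$ for the all-ones vector, $e_i$ for a unit vector, and $\|\cdot\|$ for the Euclidean norm. Let $(x^0,s^0)>0$ satisfy $s^0=Mx^0+q$. An *$\varepsilon$-solution* is an $x\ge0$ with $s=Mx+q\ge0$ and $x^Ts<\varepsilon(x^0)^Ts^0$. Put
$$\nu=\frac{(x^0)^Ts^0}{\min_i x^0_is^0_i},\qquad \theta=\frac1{6000\sqrt{(1+2\kappa)\nu}},\qquad w^k=(1-\theta)^kx^0s^0 .$$
We have $\nu=n$ on the central path, and $\nu\le n/(1-\beta)$ in the neighborhood $\mathcal N_\infty(\beta)$ of [17].

**Step 0:** Let $k:=0$.

**Step 1:** If $x^k$ is an $\varepsilon$-solution, stop.

**Step 2:** Solve $d_s^k=Md_x^k$, $\ s^kd_x^k+x^kd_s^k=w^{k+1}-x^ks^k$.

**Step 3:** Let $(x^{k+1},s^{k+1}):=(x^k+d_x^k,\ s^k+d_s^k)$, increase $k$ by one, and return to Step 1.

With $d_x^{-1}=d_s^{-1}=0$, the iterates satisfy $x^ks^k=w^k+d_x^{k-1}d_s^{k-1}$. Hence
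$$s^kd_x^k+x^kd_s^k=-\theta w^k-d_x^{k-1}d_s^{k-1}. \tag{3}$$
The following standard estimate [9, 17] is the only place where $\kappa$ enters the upper bound.

**Lemma 1.** *System (2) has a unique solution, and*
$$\|(\tilde s/\tilde x)^{1/2}d_x\|^2+\|(\tilde x/\tilde s)^{1/2}d_s\|^2\le(1+2\kappa)\|(\tilde x\tilde s)^{-1/2}h\|^2 .$$

*Proof.* The two vectors on the left add up to $z=(\tilde x\tilde s)^{-1/2}h$. So $d_xd_s\le z^2/4$, and the $P_*(\kappa)$ property gives $d_x^Td_s\ge-\kappa\|z\|^2$. Expanding $\|z\|^2$ proves the inequality. The case $h=0$ shows that the system is nonsingular. ∎

## 3. The Iteration Complexity

**Theorem 1.** *Let $0<\varepsilon<1$. All iterates are strictly feasible, and the algorithm finds an $\varepsilon$-solution within $\lceil\theta^{-1}\ln(2/\varepsilon)\rceil$ iterations. If $\nu=O(n)$, this number is $O(\sqrt{(\kappa+1)n}\,\log(2/\varepsilon))$.*

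The proof rests on one lemma. Let $G$ be an $n$-dimensional subspace of $\Re^n\times\Re^n$ and let $h\in\Re^n$. Call $(G,h)$ *$\chi$-stable* if, for all $\delta,\delta'\in[-\frac12,\frac12]^n$, the equation
$$(e+\delta)u+(e+\delta')v=h$$
has exactly one solution $(u,v)\in G$, and this solution has $\|u\|_\infty,\|v\|_\infty\le\chi$. A subscript $i$ on a matrix denotes its $i$-th row.

**Lemma 2.** *Let $(G_\tau,h_\tau)$, $0\le\tau\le N$, be $\chi$-stable, and let $p\ge2$. Let $F^\tau$ be continuous $n\times p$ matrix functions of a collection $Z=(U^\tau,V^\tau)_{0\le\tau\le N}$ of $n\times p$ matrices, with*
$$\|F^\tau_i(Z)\|\le\frac{\|U^\tau_i\|^2+\|V^\tau_i\|^2}{13\chi}\quad\text{for all }\tau,i,Z. \tag{4}$$
*Then there is a collection $Z$ such that each pair of corresponding columns of $U^\tau,V^\tau$ lies in $G_\tau$, all rows have norm at most $\chi$, and*
$$U^\tau+V^\tau=[\,h_\tau,0,\dots,0\,]+F^\tau(Z)\quad\text{for all }\tau. \tag{5}$$

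*Proof.* Let $\lambda$ be a standard Gaussian vector in $\Re^p$ and let $c=\sqrt{\pi/2}$, so that $\mathbb E|\lambda_1|=1/c$. Consider a function $y(\lambda)$ with $|y|\le c\chi$, and put $Y=\mathbb E[y\lambda]$. Then $\|Y\|\le\chi$. We claim that for every unit vector $a$,
$$\mathbb E\big[|y|\,|a^T\lambda|\big]\ge\frac{\|Y\|^2}{2\pi\chi}. \tag{6}$$
Let $\varrho$ be the length of the projection of $\lambda$ onto a plane containing $a$ and $Y$. Then $\mathbb E\varrho=c$ and $a^T\lambda=\varrho\cos\phi$, with $\phi$ uniform and independent of $\varrho$. For $t>0$, the event $|\cos\phi|<t$ has probability at most $t$. Splitting according to this event gives
$$\|Y\|\le\mathbb E[|y|\varrho]\le t^{-1}\mathbb E\big[|y||a^T\lambda|\big]+c^2\chi t .$$
Minimizing over $t$ proves (6).

Fix $\eta>0$. Partition $\Re^p$ into finitely many cells on which $\operatorname{sign}\lambda_1$ is constant, so finely that the cellwise mean $\bar\lambda$ satisfies $\mathbb E\|\lambda-\bar\lambda\|\le\eta$. A *control* assigns vectors $\delta^\tau,\delta'^\tau\in[-\frac12,\frac12]^n$ to every cell and every $\tau$. The controls form a finite-dimensional cube. Given a control, define $(u^\tau,v^\tau)\in G_\tau$ on each cell by
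$$(e+\delta^\tau)u^\tau+(e+\delta'^\tau)v^\tau=c\,(\operatorname{sign}\lambda_1)\,h_\tau, \tag{7}$$
and put $U^\tau=\mathbb E[u^\tau\lambda^T]$, $V^\tau=\mathbb E[v^\tau\lambda^T]$. These depend continuously on the control. The entries of $u^\tau,v^\tau$ are bounded by $c\chi$, so the rows of $U^\tau,V^\tau$ have norm at most $\chi$. Their column pairs lie in $G_\tau$.

Keep these functions fixed. Let $\mathcal K^\tau_i$ be the set of vectors $\mathbb E[(\zeta u^\tau_i+\zeta'v^\tau_i)\lambda]$, where $\zeta,\zeta'$ range over the cellwise constant functions with values in $[-\frac12,\frac12]$. This set is compact and convex. By (6), its support function at a unit vector $a$ is
$$\tfrac12\mathbb E\big[(|u_i^\tau|+|v_i^\tau|)\,|a^T\bar\lambda|\big]\ge\frac{\|U_i^\tau\|^2+\|V_i^\tau\|^2}{4\pi\chi}-c\chi\eta .$$
Since $4\pi<13$, (4) shows that $-F_i^\tau(Z)$ is within distance $c\chi\eta$ of $\mathcal K_i^\tau$. Hence there are controls $(\zeta,\zeta')$ with
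$$\big\|\mathbb E[(\zeta_i^\tau u_i^\tau+\zeta_i'^\tau v_i^\tau)\lambda]+F_i^\tau(Z)\big\|\le c\chi\eta\quad\text{for all }\tau,i .$$

Assign the set of all such controls to the given control. This correspondence maps a compact convex set to its nonempty convex subsets and has a closed graph. It therefore has a fixed point by Kakutani's theorem [8]. At the fixed point, multiply (7) by $\lambda^T$ and take expectations. This gives (5) with an error of at most $c\chi\eta$ in each row. Let $\eta\to0$ and take a limit point of the bounded collections $Z$. ∎

**Proof of Theorem 1.** We show by induction that
$$\|d_x^k/x^k\|_\infty\le\tfrac1{10},\qquad\|d_s^k/s^k\|_\infty\le\tfrac1{10}. \tag{8}$$
Assume (8) for $k<N$. The iterates up to $N$ are then positive, and each component changes by a factor of at most $10/9$ per step, in either direction. Also $|d_x^{k-1}d_s^{k-1}|\le x^ks^k/81$, so
$$\tfrac{80}{81}\,x^ks^k\le w^k\le\tfrac{82}{81}\,x^ks^k\qquad(k\le N). \tag{9}$$

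For $\tau\le N$ let $G_\tau=\{(u,v):s^\tau v=M(x^\tau u)\}$ and $h_\tau=-\theta w^\tau/(x^\tau s^\tau)$. Apply Lemma 1 with $\tilde s=(e+\delta)s^\tau$, $\tilde x=(e+\delta')x^\tau$ and $h=-\theta w^\tau$. Together with (9), it gives
$$u_i^2,\ v_i^2\le12\left(\tfrac{82}{81}\right)^2(1+2\kappa)\theta^2\nu .$$
So $(G_\tau,h_\tau)$ is $\chi$-stable with $\chi=1/1500$.

We shall split the $k$-th direction into parts attached to the iterations $\tau\le k$. Take a collection $Z$ with columns numbered $0,\dots,N+1$. For $\tau\le k\le N$ define
$$\xi^{\tau k}=4^{\tau-k}x^\tau\cdot(\text{column }k-\tau\text{ of }U^\tau),\qquad \eta^{\tau k}=4^{\tau-k}s^\tau\cdot(\text{column }k-\tau\text{ of }V^\tau).$$
For $\sigma,\tau\le j<k\le N$ put
$$E_k^{\sigma\tau j}=\eta^{\sigma j}\xi^{\tau k}+\xi^{\sigma j}\eta^{\tau k}+\mathbf 1_{\{k=j+1\}}\,\xi^{\sigma j}\eta^{\tau j}.$$

Fix a component $i$ and suppress it on vectors. Write $m_\tau=(\|U_i^\tau\|^2+\|V_i^\tau\|^2)^{1/2}$, $a=j-\sigma$ and $b=j-\tau$. The triangle and Cauchy–Schwarz inequalities give
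$$\Big(\sum_{k>j}\big(4^{k-j}E_k^{\sigma\tau j}\big)^2\Big)^{1/2}\le5\left(\tfrac{10}9\right)^{a+b}4^{-a-b}\,x^js^j\,m_\sigma m_\tau . \tag{10}$$

We divide each such term between $\tau$ and $\sigma$. Let
$$\varphi=\frac{2^am_\tau}{2^am_\tau+2^bm_\sigma},$$
with $\varphi=0$ if the denominator vanishes. Starting from $F=0$, for all $\sigma,\tau\le j<k\le N$:

- add $-\varphi\,4^{k-\tau}E_k^{\sigma\tau j}/(x^\tau s^\tau)$ to entry $(i,k-\tau)$ of $F^\tau$;
- add $-(1-\varphi)\,4^{k-\sigma}E_k^{\sigma\tau j}/(x^\sigma s^\sigma)$ to entry $(i,k-\sigma)$ of $F^\sigma$.

These functions of $Z$ are continuous, because the term $E$ vanishes wherever the denominator of $\varphi$ does. We have
$$\varphi m_\sigma\le2^{a-b}m_\tau,\qquad (1-\varphi)m_\tau\le2^{b-a}m_\sigma,\qquad \tfrac12\left(\tfrac{10}9\right)^3<0.7 .$$
By (10), the triple $(\sigma,\tau,j)$ therefore contributes a row of norm at most $5(0.7)^{a+b}m_\tau^2$ to $F^\tau_i$, and one of norm at most $5(0.7)^{a+b}m_\sigma^2$ to $F^\sigma_i$. A triple is determined by $(a,b)$ and either one of $\sigma,\tau$. Thus
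$$\|F^\tau_i\|\le10\,m_\tau^2\sum_{a,b\ge0}0.7^{a+b}\le112\,m_\tau^2\le \frac{m_\tau^2}{13\chi}.$$

Take $Z$ from Lemma 2. Multiply column $k-\tau$ of (5) by $4^{\tau-k}x^\tau s^\tau$ and sum over $\tau\le k$:
$$\sum_{\tau\le k}(s^\tau\xi^{\tau k}+x^\tau\eta^{\tau k})=-\theta w^k-\sum_{\sigma,\tau\le j<k}E_k^{\sigma\tau j}. \tag{11}$$
We claim that $\sum_\tau(\xi^{\tau k},\eta^{\tau k})=(d_x^k,d_s^k)$ for all $k\le N$. If this holds for the indices below $k$, the last sum in (11) equals
$$\sum_{\tau\le k}\big((s^k-s^\tau)\xi^{\tau k}+(x^k-x^\tau)\eta^{\tau k}\big)+d_x^{k-1}d_s^{k-1}.$$
Then (11) says that $\sum_\tau(\xi^{\tau k},\eta^{\tau k})$ solves (3). Since $\eta^{\tau k}=M\xi^{\tau k}$, the claim follows from uniqueness in Lemma 1.

Consequently
$$\|d_x^N/x^N\|_\infty\le\chi\sum_{a\ge0}(10/36)^a<\tfrac1{10},$$
and likewise for $d_s^N$. This completes the induction. Finally, (9) gives $(x^k)^Ts^k\le\frac{81}{80}(1-\theta)^k(x^0)^Ts^0$, which proves the iteration bound. ∎

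## 4. The Total Number of Newton Systems

We now normalize $x^0=s^0=e$, so that $q=e-Me$. A *Newton-oracle algorithm* is given $n,\kappa,\varepsilon,q$. It repeatedly chooses $\tilde x,\tilde s>0$ and $h$ and receives the exact solution of (2). At the end it outputs a vector $x$. Its choices and its output are arbitrary deterministic functions of what it has received. An $r$-order method such as that of [17] makes $r$ queries per iteration.

**Theorem 2.** *Let $n\ge2^{46}$, $\kappa\ge0$ and $0<\varepsilon\le1/8$. The least number of queries with which a Newton-oracle algorithm can find an $\varepsilon$-solution for every $P_*(\kappa)$-matrix is*
$$\Theta\big(\min\{n,\ \sqrt{(\kappa+1)n}\,\log(1/\varepsilon)\}\big),$$
*with absolute constants. The lower bound holds even if $M$ is promised to be a positive row scaling of a positive semi-definite matrix.*

We construct a resisting oracle in the sense of [13]; see [11] for such arguments with matrix-vector products. The oracle keeps nonnegative multipliers $p$ which certify that all revealed feasible points have a large gap. It survives each query by enlarging one multiplier. Lemmas 3–5 show how long this can continue, and Lemmas 6 and 7 keep the answers consistent with a $P_*(\kappa)$-matrix. The notation below is independent of Sections 2 and 3.

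Let $I$ be a set of $m$ indices. A *state* consists of a subspace $\mathcal G\subseteq\Re^I$, a set $R\subseteq I$, and a vector $p\in\Re^I$ with $p\ge0$ and $p_R>0$. Indices outside $R$ are *retired*. A change of $p$ is *admissible* if it is orthogonal to $\mathcal G$ and keeps $p\ge0$. Given weights $w_i>0$ for $i\in R$, put $w_l=1$ for retired $l$, and let
$$w(R)=\sum_{i\in R}w_i,\qquad H_R(g)=\sum_{i\in R}\frac{p_i^2g_i^2}{w_i},\qquad H_0(g)=\sum_{l\in I\setminus R}p_l^2g_l^2 .$$
Let $P$ be the orthogonal projector onto $\{w^{-1/2}pg:g\in\mathcal G\}$, and let $\Lambda=\sum_{i\in R}P_{ii}$.

By the Courant–Fischer theorem, $\Lambda=\sum_j\lambda_j$. Here $\lambda_j\in[0,1]$ is the least $\lambda\ge0$ such that $H_R\le\lambda(H_R+H_0)$ on some subspace of $\mathcal G$ of codimension less than $j$. This has two consequences.

(a) If $c,c'\ge1$, replacing $H_R$ by a form at most $cH_R$ and $H_0$ by a form at least $H_0/c'$ multiplies $\Lambda$ by at most $cc'$.

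(b) Enlarging $\mathcal G$ by one dimension, or deleting one retired index, adds at most $1$ to $\Lambda$.

The next lemma gives a variant of the $\ell_1$ Lewis weights [4].

**Lemma 3.** *For any weights $w$ there are weights $\tilde w\ge w$ whose projector satisfies $\tilde P_{ii}\le\tilde w_i$ for all $i$, and for which $\tilde w(R)\le w(R)+\Lambda$.*

*Proof.* Work on $\mathcal G$ modulo the kernel of $H_R+H_0$, which does not depend on the weights. Minimize the coercive function $\log\det(\tilde H_R+H_0)+\tilde w(R)$ over $\tilde w_R\ge w_R$. Its partial derivatives are $1-\tilde P_{ii}/\tilde w_i$. At a minimum, $\tilde P_{ii}\le\tilde w_i$, with equality if $\tilde w_i>w_i$. Thus $\tilde w(R)\le w(R)+\tilde\Lambda$, and $\tilde\Lambda\le\Lambda$ by (a). For retired indices the inequality $\tilde P_{ii}\le1$ is automatic. ∎

Fix an integer $W\ge1$. A state is *regular at level $\rho$* if $p_i=\rho$ on $R$ and some weights satisfy $w(R)\le W$ and $\Lambda\le2W$. A *round* has three moves:

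1. An opponent forbids at most $m/10$ indices.
2. We choose an allowed $i\in R$, change $p$ admissibly, and retire $i$.
3. The opponent enlarges $\mathcal G$ by at most one dimension.

**Lemma 4.** *Let the state be regular at level $\rho$, with $|R|\ge m/2+W$, and let $0<A\le m/(1500W)$. We can play $W$ rounds so that, after each change, the chosen index has $p_i\ge A\rho$ and the rest of $R$ has $\rho/2\le p_l\le3\rho/2$. At the end there are weights with $P_{ii}\le w_i$ and $w(R)\le30W$.*

*Proof.* Let $p^0$ be the initial vector. Add $W/m$ to each weight on $R$, so that $w(R)\le2W$ and still $\Lambda\le2W$. Keep these weights fixed during the rounds. Put $\eta=60AW/m\le1/25$.

We maintain $p=p^0(e+d)$, apart from an additional $A\rho$ at each chosen index. Initially $d=0$. An index becomes *frozen* once $|d_l|>1/4$. We shall ensure that $\|d\|_\infty\le1/2$, and that $\mathcal D=\sum_lw_ld_l^2$ grows by at most $3\eta^2$ per round. Then $\mathcal D\le3\eta^2W$. It follows that at most $48\eta^2W\le W$ initially retired indices are frozen, and at most $48\eta^2m<m/10$ indices of $R$ are frozen.

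In a given round, delete the frozen and the previously chosen indices, and consider the remaining state with the vector $p^0$. By (a) and (b) it has $\Lambda\le4W$. Lemma 3 gives $\tilde w\ge w$ with $\tilde w(R)\le6W$. The vector $\zeta=\tilde w^{-1/2}wd$ on the remaining indices has $\|\zeta\|^2\le\mathcal D$. Hence each of the conditions
$$\tilde w_i\le60W/m,\qquad(\tilde P\zeta)_i^2\le10\mathcal D/m$$
fails for at most $m/10$ indices of $R$. Since $|R|\ge m/2$, some allowed unfrozen $i\in R$ satisfies both.

Add $A\rho$ to $p_i$, and on the remaining indices add to $d$ the vector
$$f_l=-A(\tilde w_i/\tilde w_l)^{1/2}\tilde P_{li}.$$
The change $p^0(Ae_i+f)$ is orthogonal to $\mathcal G$, because $\tilde w^{1/2}(Ae_i+f)$ is a multiple of $e_i-\tilde Pe_i$. From $\tilde P_{li}^2\le\tilde P_{ll}\tilde P_{ii}\le\tilde w_l\tilde w_i$ we obtain $\|f\|_\infty\le A\tilde w_i\le\eta$. Moreover,
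$$\sum_lw_lf_l^2\le A^2\tilde w_i\tilde P_{ii}\le\eta^2,\qquad\Big|\sum_lw_ld_lf_l\Big|=A\tilde w_i^{1/2}|(\tilde P\zeta)_i|\le\eta\sqrt{\frac{\mathcal D}{6W}}\le\eta^2 .$$
This proves the assertions about $d$ and $\mathcal D$, and with them the bounds on $p$.

After the last round, delete only the chosen indices. With $p^0$ and $w$ we then have $\Lambda\le3W$. Passing to the actual state multiplies $H_R$ by at most $9/4$ and $H_0$ by at least $1/4$. So $\Lambda\le27W$, and Lemma 3 gives the required weights. ∎

The next lemma restores regularity by a rounding walk in the manner of Beck and Fiala [3]. Put $\gamma=2^{-15}$.

**Lemma 5.** *Suppose that $p_i\ge\rho/2$ and $P_{ii}\le w_i$ on $R$, and that $w(R)\le30W$. By changing $p$ admissibly and retiring at most $(2^{20}-1)W$ indices, we can reach a state that is regular at level $\gamma\rho$.*

*Proof.* Give $\mathcal G$, modulo the kernel of $H=H_R+H_0$, the Euclidean structure $H$. Define vectors $b_i$ for $i\in R$ and $a_l$ for retired $l$ by
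$$b_i^Tg=p_ig_i/w_i,\qquad a_l^Tg=p_lg_l .$$
Then $\|b_i\|^2=P_{ii}/w_i\le1$. The matrix $S=\sum w_ib_ib_i^T$ has trace at most $30W$, and $\sum a_la_l^T=\mathrm{Id}-S$. Let $\mathcal V$ be spanned by the eigenvectors of $S$ with eigenvalue above $1/2$. Then $\dim\mathcal V\le60W$.

We look for the new vector in the form
$$p_i'=\gamma\rho+\gamma y_ip_i/w_i\quad(i\in R),\qquad p_l'=p_l(1+d_l)\quad(l\in I\setminus R).$$
The present vector corresponds to $d=0$ and to some $y^0$ with $w_i/(2\gamma)\le y_i^0\le w_i/\gamma$. In particular $\sum y_i^0\le N:=30W/\gamma$. Put
$$\Psi=(\Psi_1,\Psi_2)=\sum_{i\in R}(y_i-y_i^0)(b_i,\ b_ib_i^T),$$
with the Frobenius norm on the second component. We keep $\Psi_1\perp\mathcal V$ and set $d_l=-\gamma a_l^T(\mathrm{Id}-S)^{-1}\Psi_1$, where the inverse is taken on $\mathcal V^\perp$. Then $\gamma\Psi_1+\sum d_la_l=0$, which means that $p'-p\perp\mathcal G$. Also $\|d\|^2\le2\gamma^2\|\Psi\|^2$.

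Let $B=\{i:0<y_i<1\}$. While $|B|>128W$, move $y$ along a nonzero direction $\dot y$ supported on $B$ such that
$$\|\dot\Psi\|^2\le4\|\dot y\|^2,\quad\dot\Psi\perp\Psi,\quad\dot y\perp y,\quad\dot y\perp e,\quad\dot\Psi_1\perp\mathcal V,\quad\dot d_l=0\text{ whenever }|d_l|=\tfrac12 .$$
Stop the move when another $y_i$ reaches $0$ or $1$, or another $|d_l|$ reaches $1/2$. There are finitely many moves.

We check that such a direction exists. The total increase of $\|y\|^2$ is at most $N$, so $\|\Psi\|^2\le4N$ throughout. Hence $\|d\|^2\le240\gamma W$, and at most $W$ indices have $|d_l|=1/2$. The linear conditions therefore number at most $64W$. The form $\dot y\mapsto\|\dot\Psi\|^2$ on $\Re^B$ has trace at most $2|B|$. So the first condition holds on a subspace of dimension at least $|B|/2>64W$, as required.

At the end, retire the indices with $y_i>0$. There are at most $N+128W\le(2^{20}-1)W$ of them, and $p'=\gamma\rho$ on the rest of $R$. We have $y_i^2\ge y_i$ outside $B$ and $y_i^2\ge y_i-1/4$ on $B$. Thus
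$$\sum y_i^2b_ib_i^T\succeq\frac S{2\gamma}+\Psi_2-\frac14\sum_{i\in B}b_ib_i^T .$$
The matrix $\Psi_2$ has at most $256\gamma^2\cdot4N=30720\gamma W$ eigenvalues below $-1/(16\gamma)$. The matrix $\frac14\sum_Bb_ib_i^T$ has trace at most $32W$, so it has at most $512\gamma W$ eigenvalues above $1/(16\gamma)$. These two counts add up to less than $W$. On a subspace of codimension at most $W$, the new form of the retired indices therefore satisfies
$$H_0'\ge\gamma\left(\tfrac12H_R-\tfrac18H\right)+\tfrac14H_0\ge\tfrac\gamma4H .$$
Take the new weights $w/30$. They sum to at most $W$, and $H_R'\le120\gamma^2H_R$. Hence $\lambda'_{W+j}\le480\gamma\lambda_j$, and
$$\Lambda'\le W+480\gamma\cdot30W\le2W. \qquad∎$$

The following lemma uses the barrier argument of Batson, Spielman and Srivastava [2].

**Lemma 6.** *Start with $X=0$. In each of at most $m/640$ steps, an orthogonal projector $\Pi$ on $\Re^I$ of rank at most $m/640$ is given. We can then forbid at most $m/10$ indices so that, for every allowed $i$, the update $X:=X+(\Pi e_i)(\Pi e_i)^T$ keeps $X\prec\frac12\mathrm{Id}$.*

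*Proof.* Let $\Phi(X,b)=\operatorname{tr}[(b\,\mathrm{Id}-X)^{-1}-b^{-1}\mathrm{Id}]$. After $t$ steps we maintain $X\prec b\,\mathrm{Id}$ and $\Phi(X,b)\le t$, where $b=1/4+40t/m<1/2$. Put
$$b'=b+40/m,\qquad Y=(b'\,\mathrm{Id}-X)^{-1},\qquad \tau=\operatorname{tr}(Y^2-b'^{-2}\mathrm{Id}),\qquad z_i=\Pi e_i .$$
Convexity in $b$ gives $\Phi(X,b')\le\Phi(X,b)-40\tau/m$. Since $\sum z_iz_i^T=\Pi$,
$$\sum_iz_i^TYz_i\le\frac{4m}{640}+t\le\frac m{128},\qquad\sum_iz_i^TY^2z_i\le\frac m{40}+\tau .$$
Forbid each index whose term in either sum exceeds $20/m$ times the stated bound. For an allowed $i$ we have $z_i^TYz_i<1/2$, so the updated matrix is below $b'\,\mathrm{Id}$. By the Sherman–Morrison formula, the update raises $\Phi(\cdot,b')$ by at most $2z_i^TY^2z_i\le1+40\tau/m$. ∎

The last lemma is a case of Parrott's extension theorem [14], with a count of the remaining freedom.

**Lemma 7.** *Let $\mathcal U$ be a $k$-dimensional space of pairs $(\alpha,\beta)\in\Re^a\times\Re^b$, where $b\ge k+2$. Suppose that $\|\beta\|\le\|\alpha\|$ and $y_+^T\alpha=y_-^T\beta$ on $\mathcal U$. Let $S$ be the space of first components, let $\alpha^*\notin S$, and put $S'=S+\Re\alpha^*$. Assume that*
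$$\operatorname{dist}(y_+,S')^2>\|y_+\|^2-\|y_-\|^2. \tag{12}$$
*Then the vectors $\beta^*$ for which both properties hold on $\mathcal U+\Re(\alpha^*,\beta^*)$ form a set of affine dimension at least $b-k-1$.*

*Proof.* Write $\|\alpha\|^2-\|\beta\|^2=\|\mu\|^2$ on $\mathcal U$, with $\mu\in\Re^k$ linear in $(\alpha,\beta)$. Then $V:\alpha\mapsto(\beta,\mu)$ is an isometry on $S$. The projection of $(y_-,0)$ onto $V(S)$ has the same length as the projection of $y_+$ onto $S$.

Let $y'$ be the component of $(y_-,0)$ orthogonal to $V(S)$, and let $f\in S'$ be a unit vector orthogonal to $S$. Then (12) says that $\|y'\|>|y_+^Tf|$. Extend $V$ by
$$Vf=(y_+^Tf)\,y'/\|y'\|^2+(\zeta,0),$$
where $(\zeta,0)$ is orthogonal to $V(S)$ and to $y'$, and has the positive length that makes $\|Vf\|=1$. The extension is an isometry and satisfies $(y_-,0)^TVf=y_+^Tf$. So the first component of $V\alpha^*$ is a suitable $\beta^*$. The vector $\zeta$ ranges over a sphere in a space of dimension at least $b-k-1$. ∎

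**Proof of Theorem 2.** The queries $\tilde x=\tilde s=e$, $h=e_i$ reveal $(\mathrm{Id}+M)^{-1}$, after which no query is needed. Together with Theorem 1, this proves the upper bound.

For the lower bound put $K=1+4\kappa$, $m=\lfloor n/2\rfloor$, $I=\{3,\dots,m+2\}$, and
$$A=30\sqrt{n/K},\qquad W=\big\lfloor2^{-23}\min\{n,\sqrt{Kn}\}\big\rfloor,$$
$$J=\min\Big\{1+\Big\lfloor\frac1{30}\log_2\frac1{8\varepsilon}\Big\rfloor,\ \Big\lfloor\frac m{2^{21}W}\Big\rfloor\Big\}.$$
Then $W,J\ge1$ and $1500AW\le m$. The product $JW$ has the order claimed in the theorem. We answer $JW$ queries in $J$ phases of $W$ queries each. Phase $j=0,\dots,J-1$ has level $\rho=\gamma^j/8$, so that always $\varepsilon\le8\rho^2$.

*The invariants.* Let $q_1=1+2\varepsilon n+m/8$, $q_2=-1$, and $q_l=0$ otherwise. The oracle maintains:

- a space $\mathcal U$ of pairs $g=(u,v)\in\Re^n\times\Re^n$, initially spanned by $(e,e-q)$;
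- a set $R\subseteq I$ and a vector $p\in\Re^I$, initially $R=I$ and $p=e/8$;
- row weights $\omega\in\{1,K\}^n$, initially all equal to $K$;
- the matrix $X$ of Lemma 6.

Let $\mathcal E=\{(u,v):u_R=v_R\}$. For $g\in\mathcal E$ and $l\in R$, write $g_l=u_l=v_l$. When an index $l\in I$ is retired, it receives a *side*, $u$ or $v$, and from then on $g_l$ denotes that component. Let $\mathcal G=\{(g_l)_{l\in I}:g\in\mathcal U\}$. On $\mathcal E$ define
$$\ell(g)=\sum_{l\in I}p_lg_l+\varepsilon n\,v_2-q^Tu,\qquad Q(g)=\sum_{l=1}^n\omega_lu_lv_l-\Xi(g_R),$$
where
$$\Xi(g_R)=K\min\{z^T(\tfrac12\mathrm{Id}-X)z:\ z\in\Re^I,\ z_R=g_R\}.$$
The function $\Xi$ is a quadratic form with $0\le\Xi(g_R)\le K\|g_R\|^2/2$. We maintain three invariants:

(i) $\mathcal U\subseteq\mathcal E$, and $u$ determines $v$ on $\mathcal U$;

(ii) $\ell=0$ on $\mathcal U$;

(iii) $Q\ge0$ on $\mathcal U$.

They hold initially, since $e^Tq=2\varepsilon n+m/8\le n-m/2$. The initial state is regular, with weights $W/m$ and $\Lambda=1$. Admissible changes of $p$ preserve the invariants. So does retiring an index, because this can only decrease $\Xi$.

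*Preparing an answer.* Let $(\tilde x,\tilde s,h)$ be a query, and put $D=\tilde s/\tilde x$ and $\hat h=h/(\tilde x+\tilde s)$. Restrict $\hat h$ and the vectors of $\mathcal G$ to $R$, extend them by zero to $I$, and let $\Pi$ project onto their span. Forbid indices according to Lemma 6 and make our move from Lemma 4. Give the chosen index $i$ the side $v$ if $D_i\ge1$, and the side $u$ otherwise. Set $\omega_i=1$ and update $X$.

For $g\in\mathcal U$, every $z$ that agrees with $g$ on the old set $R$ has $(\Pi e_i)^Tz=g_i$. So the update of $X$ lowers $\Xi$ by $Kg_i^2$, while the change of $\omega_i$ lowers $\sum\omega_lu_lv_l$ by only $(K-1)g_i^2$. Thus (iii) is preserved.

*Giving the answer.* From now on $R$ denotes the new set, without $i$. All row weights on $R$ equal $K$. Let $\Theta\succeq\frac K2\mathrm{Id}$ be the matrix of the form $K\|g_R\|^2-\Xi(g_R)$. Introduce coordinates $(\alpha,\beta)\in\Re^n\times\Re^{n-|R|}$ on $\mathcal E$ by $\alpha_R=\Theta^{1/2}g_R$ and
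$$\alpha_l=\frac{\sqrt{\omega_l}\,(D_lu_l+v_l)}{2\sqrt{D_l}},\qquad\beta_l=\frac{\sqrt{\omega_l}\,(D_lu_l-v_l)}{2\sqrt{D_l}}\qquad(l\in\{1,\dots,n\}\setminus R).$$
Then $Q=\|\alpha\|^2-\|\beta\|^2$. The equation $\tilde su+\tilde xv=h$ prescribes a value $\alpha=\alpha^*$ and leaves $\beta$ free. If some element of $\mathcal U$ has $\alpha=\alpha^*$, return it.

Otherwise write $\ell=y_+^T\alpha-y_-^T\beta$. We verify (12). For $l\notin R$, a term $au_l+bv_l$ of $\ell$ contributes $4ab/\omega_l$ to $\|y_+\|^2-\|y_-\|^2$. This vanishes unless $l=2$. Since $\|p_R\|^2\le\frac98n\rho^2$ and $\varepsilon\le8\rho^2$,
$$\|y_+\|^2-\|y_-\|^2=p_R^T\Theta^{-1}p_R+\frac{4\varepsilon n}K\le\frac{35n\rho^2}K. \tag{13}$$

Let $\psi=e_i-\Pi e_i$. From $X\prec\frac12\mathrm{Id}$ we get $\Pi_{ii}<1/2$. Hence $1/2<\psi_i\le1$ and $\|\psi_R\|^2=\Pi_{ii}-\Pi_{ii}^2\le1/4$. Define $\hat\psi\in\Re^n$ by
$$\hat\psi_R=\Theta^{-1/2}\psi_R,\qquad\hat\psi_i=\frac{2\sqrt{D_i}}{D_i+1}\,\psi_i,$$
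with all other components zero. For $g\in\mathcal U$ we have $\hat\psi^T\alpha=\sum_l\psi_lg_l=0$, and also $\hat\psi^T\alpha^*=\sum_l\psi_l\hat h_l=0$. So $\hat\psi\perp S'$. Moreover $\|\hat\psi\|^2\le2$.

By the choice of side, $(y_+)_i=p_i\max\{D_i^{1/2},D_i^{-1/2}\}$. Therefore
$$\hat\psi^Ty_+\ge\psi_ip_i-\frac2K\|\psi_R\|\,\|p_R\|\ge13\rho\sqrt{n/K}.$$
It follows that $\operatorname{dist}(y_+,S')^2\ge84n\rho^2/K$. Together with (13), this proves (12).

Lemma 7 now supplies answers that preserve (ii) and (iii). They form a set of affine dimension at least $n/2-\dim\mathcal U-1>\dim\mathcal U$. For fixed $\alpha^*$, the vector $u$ is an injective affine function of $\beta^*$. We can therefore choose an answer whose $u$ is not the first component of any element of $\mathcal U$. Return it and add it to $\mathcal U$. Then (i) persists, and $\mathcal G$ grows by at most one dimension.

*Changing the phase.* After $W$ queries, apply Lemma 5. The indices it retires receive the side $u$ and keep the row weight $K$. Each phase retires at most $2^{20}W$ indices, so $|R|\ge m/2+W$ at the start of every phase. The total number of queries is at most $2^{-21}m$, so the hypotheses of Lemma 6 hold throughout.

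*The hard matrix.* Suppose the algorithm outputs $x$ after at most $JW$ queries. Let $\Omega=\operatorname{diag}(\omega)$. Let $\mathcal X$ be the space of first components of $\mathcal U$, with orthogonal projector $P_{\mathcal X}$. By (i) there is a matrix $C$ that vanishes on $\mathcal X^\perp$ and satisfies $Cu=\Omega v$ for $(u,v)\in\mathcal U$. Put
$$M=\Omega^{-1}\big(C-C^T(\mathrm{Id}-P_{\mathcal X})\big).$$
The graph of $M$ contains $\mathcal U$. So $Me+q=e$, and all answers were correct for $M$. By (iii),
$$u^T\Omega Mu=(P_{\mathcal X}u)^TC(P_{\mathcal X}u)\ge0\quad\text{for all }u .$$
Since $1\le\omega_l\le1+4\kappa$, the matrix $M$ is a $P_*(\kappa)$-matrix of the promised kind.

Suppose first that $x\in\mathcal X$, with $x\ge0$ and $s=Mx+q\ge0$. Then $g=(x,s-q)$ lies in $\mathcal U$. It has $g_l\ge0$ for $l\in I$, and $v_2=s_2+1\ge1$. So (ii) gives $q^Tx\ge\varepsilon n$. As $\omega_1=\omega_2=K$,
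$$Kx^Ts\ge x^T\Omega s=x^T\Omega Mx+Kq^Tx\ge K\varepsilon n .$$
Hence $x$ is not an $\varepsilon$-solution.

Suppose instead that $x'=x-P_{\mathcal X}x\ne0$. Choose $y\ne0$ orthogonal to $\mathcal X$ and to $x'$, and add $t(yx'^T-x'y^T)$ to $\Omega M$. This skew-symmetric term vanishes on $\mathcal X$, so the properties of $M$ established above persist. It changes $Mx$ by $t\|x'\|^2\Omega^{-1}y$. For a suitable $t$, the vector $Mx+q$ has a negative component, and again $x$ is not an $\varepsilon$-solution. ∎

Finally, take $\varepsilon=2^{-L}$ with $L\ge3$ and a central starting point. By Theorem 1, $O(\sqrt{(\kappa+1)n}\,L)$ full Newton steps suffice for every $\kappa$. If $n$ is large and $\sqrt{\kappa+1}\,L\le\sqrt n$, Theorem 2 shows that no deterministic Newton-oracle algorithm, of any order, improves on this number of solves by more than a constant factor in the worst case. The hard matrices have optimized handicap zero in the sense of [6], so an unknown row scaling alone forces the factor $\sqrt{\kappa+1}$.
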